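# Trapped Matroid Bandits: External Activity and the Failure of Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimistic algorithm for a matroid bandit can be misled by its first observations and then play a suboptimal basis $B$ for most of the $n$ episodes. We determine how likely this is, for every matroid and every basis. The answer depends on the set $S(B)$ of items that are externally passive for $B$ in the sense of Tutte. With independent weights, we find the exact polynomial rate on every instance with distinct means. For the OMM algorithm of Kveton et al., the worst-case rate is $n^{-4|S(B)|}$, so the Tutte polynomial counts the bases of each rate. With arbitrarily dependent weights, the worst-case rate is $n^{-4d}$, where $d$ is the fractional arboricity of $S(B)$. Finally, we show that modifying OMM in $\sqrt n$ episodes restores the rate $n^{-4|S(B)|}$ under any dependence, and that no algorithm with the same exploration budget does better.

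## 1 Introduction

Kveton, Wen, Ashkan, Eydgahi and Eriksson [12] introduced matroid bandits. A learner repeatedly chooses a basis of a known matroid and observes the random weights of the chosen items. Their algorithm, OMM, runs the greedy method on upper confidence bounds. Its expected regret is logarithmic, and the bound makes no assumption about the dependence between the weights.

Expected regret says little about the runs that go wrong. Suppose that OMM is learning a spanning tree of a network, and several good links perform poorly at the start. It may then use a poor tree for a long time. Which trees can trap the algorithm, and with what probability? Does dependence matter here?

We answer these questions with three results. First, for independent weights, we find the exact exponent of the probability of being trapped in a basis $B$. It is a sum with one term for each externally passive item of $B$. For OMM each term is at least 4, and all terms can be arbitrarily close to 4 at once.

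Second, dependence changes the exponent. In the worst case, the number of passive items is replaced by their fractional arboricity. As an example, take a partition matroid with $K$ blocks of two items, and the basis that is wrong in every block. Its worst-case exponent is $4K$ with independent weights and only $4$ with dependent weights.

Third, this loss is avoidable. We propose *Audited OMM*, which keeps a second sample of each item, collected in episodes reserved for that item. It attains the optimal worst-case exponent for all bases simultaneously, under any dependence. Its expected regret bounds have the same form as those of OMM.

Throughout, $A+e$ and $A-X$ denote union and set difference, and $u_+=\max\{u,0\}$.

## 2 Matroids

Let $M$ be a matroid without loops on $E=\{1,\dots,L\}$, with rank function $r$ and rank $K$. For a basis $B$ and an item $e\notin B$, let $C(e,B)$ be the unique circuit in $B+e$.

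Give the items values $\mu_1>\dots>\mu_L$. The *threshold* of $e\notin B$ is
$$\theta_e(B)=\min_{f\in C(e,B)-e}\mu_f .$$
The item $e$ is *externally active* if $\mu_e<\theta_e(B)$, and *externally passive* otherwise. We write $S(B)$ for the set of passive items. It depends only on the order of the values. By the activity expansion of Tutte and Crapo [20, 4], for every order,
$$\sum_{B}y^{\,L-K-|S(B)|}=\mathrm{Tut}_M(1,y), \tag{1}$$
where $\mathrm{Tut}_M$ is the Tutte polynomial.

The *fractional arboricity* of a nonempty set $X\subseteq E$ is
$$d(X)=\max_{\emptyset\ne Y\subseteq X}\frac{|Y|}{r(Y)} .$$
Edmonds [5] proved that $\lceil d(X)\rceil$ is the least number of independent sets that cover $X$.

**Lemma 1.**

(a) *A basis $A$ has maximum weight for $u\in\mathbb R^E$ if and only if $u(e)\le u(f)$ for all $e\notin A$ and $f\in C(e,A)-e$. It is the only such basis if and only if these inequalities are strict. An item that is strictly lightest in some circuit lies in no maximum-weight basis.*

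(b) *$B$ is the $\mu$-best basis disjoint from $S(B)$. If $B$ is the $\mu$-best basis disjoint from $X$, then $S(B)\subseteq X$.*

(c) *If $e\notin B$ is spanned by $Y\subseteq E-S(B)$, then $\min_{f\in Y}\mu_f\le\theta_e(B)$.*

*Proof.* Part (a) is the standard optimality criterion. Part (b) follows by applying (a) to the restrictions of $M$ to $E-S(B)$ and to $E-X$.

For (c), let $B'$ be the items of $B$ with value at least $\min_{f\in Y}\mu_f$. Each $f\in Y$ either lies in $B'$ or is active, and in the latter case $C(f,B)-f\subseteq B'$. So $B'$ spans $Y$, and hence $e$. This gives $C(e,B)-e\subseteq B'$. ∎

## 3 Traps in Matroid Bandits

### 3.1 Model

We use the model of [12]. The vectors $w_0,w_1,\dots$ are i.i.d. from an unknown distribution $P$ on $[0,1]^L$, with marginals $P_e$ and means $\mu_e$. The learner sees all of $w_0$. In episode $t\ge1$, it chooses a basis $A^t$ and sees $w_t(e)$ for $e\in A^t$.

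Let $\mathcal P$ be the set of distributions with $\mu_1>\dots>\mu_L$, and let $\mathcal P_\otimes$ be the product distributions in $\mathcal P$. This labeling is used only in the analysis. Let $A^*$ be the optimal basis, and let $N_B(n)$ be the number of episodes $t\le n$ with $A^t=B$. The random regret is
$$\mathcal R_n=\sum_B\Delta(B)N_B(n),\qquad \Delta(B)=\sum_{e\in A^*}\mu_e-\sum_{e\in B}\mu_e .$$

Fix any integer sequence $x=x_n$ with $x/\log n\to\infty$ and $\limsup x/n<1$, for instance $x=\lceil n/2\rceil$. The *trap probability* of a basis $B\ne A^*$ is
$$p_B=\mathbb P\big(N_B(n)\ge x\big).$$
Asymptotic statements refer to $n\to\infty$ with $M$ and $P$ fixed. An infinite exponent means decay faster than every power of $x$.

### 3.2 Algorithms

Let $T_e(t)$ be the number of observations of $e$ up to episode $t$, including $w_0$. Let $\hat w_{e,s}$ be the average of its first $s$ observations, and let $\ell_t=\log\max\{t-1,1\}$. For $a\ge1/2$, the algorithm OMM$(a)$ plays the greedy basis for
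$$U_t(e)=\hat w_{e,T_e(t-1)}+\sqrt{a\ell_t/T_e(t-1)}, \tag{2}$$
breaking ties by a fixed rule. The algorithm of [12] is OMM$(2)$.

Our modification has parameters $a>b\ge1/2$, for instance $a=2$ and $b=3/2$. The episodes $1,4,9,16,\dots$ are *audits*, and they are assigned to the items in a fixed cyclic order. Besides its ordinary list of observations, each item has an *audit list*, which starts empty.

> **Algorithm 1: Audited OMM$(a,b)$, episode $t$.**
> 1. Compute $U_t$ by (2), with $b$ in place of $a$. Set $\tilde U_t=U_t$.
> 2. If $t$ is an audit of $e$, let $s$ and $\hat v$ be the length and the average of its audit list. Set $V_t(e)=\hat v+\sqrt{a\ell_t/s}$, or $V_t(e)=\infty$ if $s=0$. Set $\tilde U_t(e)=\max\{U_t(e),V_t(e)\}$.
> 3. Play the greedy basis $A^t$ for $\tilde U_t$. Add all observations to the ordinary lists.
> 4. If $t$ is an audit of $e$ and $e\in A^t$, also append $w_t(e)$ to the audit list of $e$.

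## 4 Analysis

We first introduce notation and decompose a trap into events about single items. We then prove three upper bounds on the trap probability, followed by two lower bounds that match them. The last subsection collects the consequences.

### 4.1 Notation

Write $\bar Q$ for the mean of a distribution $Q$ on $[0,1]$, and $\mathrm{kl}$ for the Bernoulli relative entropy. For $\theta<\mu_e$, define
$$J_e(\theta)=\inf_{Q:\ \bar Q<\theta}\frac{\mathrm{KL}(Q\|P_e)}{(\theta-\bar Q)^2},\qquad J(B)=\sum_{e\in S(B)}J_e\big(\theta_e(B)\big).$$
Pinsker's inequality gives $J_e\ge2$, and therefore
$$J(B)\ge2|S(B)|. \tag{3}$$

Traps can always be made rarer by exploring more, so we compare algorithms at a fixed exploration budget. An algorithm is *$a$-efficient* if, for every distribution on $[0,1]^L$ with a unique optimal basis $A^*$ and every $e\notin A^*$,
$$\limsup_{n\to\infty}\frac{\mathbb E\,T_e(n)}{\log n}\le\frac a{\Delta_e^2},\qquad\text{where }\Delta_e=\theta_e(A^*)-\mu_e .$$
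In this definition the means may be in any order.

The basis $A^t$ is chosen before $w_t$ is drawn. Hence each list of item $e$ is an initial segment of an infinite i.i.d. sequence with law $P_e$, and we define averages on that sequence. The ordinary sequences of different items are independent when $P$ is a product.

The audit sequences are independent for *every* $P$. To see this, give each item its own stack of i.i.d. vectors from $P$. Use that stack in the episodes that extend the item's audit list, and use one further stack in all other episodes. This generates the same process.

### 4.2 Trap Decomposition

Let $D_e(\theta,h)$ be the event that $\hat w_{e,s}+\sqrt{h/s}\le\theta$ for some $s\ge1$.

**Lemma 2.** *Let $\delta=\mu_e-\theta>0$. Then:*

(a) *$\mathbb P(D_e(\theta,h))\le(2\delta^2)^{-1}\exp(-2h-4\delta\sqrt h)$.*

(b) *$\liminf_{h\to\infty}-h^{-1}\log\mathbb P(D_e(\theta,h))\ge J_e(\theta)$.*

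(c) *$J_e(\theta+\varepsilon)\to J_e(\theta)$ as $\varepsilon\downarrow0$.*

The proof is in the Appendix. The next lemma says that a trap requires all passive items to be underestimated at the same time.

**Lemma 3.** *Run OMM$(a)$ on $P\in\mathcal P$ and fix $\varepsilon>0$. For large $n$, outside an event of probability $e^{-\Omega(x)}$, the event $N_B(n)\ge x$ implies that some episode $t\in[x,n]$ satisfies*
$$U_t(e)\le\theta_e(B)+\varepsilon\quad\text{for all }e\in S(B).$$

*Proof.* By Hoeffding's inequality, outside such an event we have $\hat w_{f,s}\le\mu_f+\varepsilon/2$ for all $f$ and all $s\ge x$. Let $t$ be the episode of the $x$-th play of $B$. Each $f\in B$ has $T_f(t-1)\ge x$, so
$$U_t(f)\le\mu_f+\varepsilon/2+\sqrt{a\log n/x}\le\mu_f+\varepsilon .$$
Since $B$ has maximum weight for $U_t$, the claim follows from Lemma 1(a). ∎

### 4.3 Upper Bounds

**Theorem 1 (independent weights).** *For OMM$(a)$, every $P\in\mathcal P_\otimes$ and every $B\ne A^*$,*
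$$p_B\le x^{-aJ(B)+o(1)}.$$

*Proof.* By Lemma 3 and independence, for small $\varepsilon>0$,
$$p_B\le e^{-\Omega(x)}+\prod_{e\in S(B)}\mathbb P\Big(D_e\big(\theta_e(B)+\varepsilon,\ a\log(x-1)\big)\Big).$$
Apply Lemma 2(b), and then let $\varepsilon\downarrow0$ using Lemma 2(c). ∎

With dependent weights, one unlucky episode can lower many estimates. The matroid limits this effect, because an episode observes at most $r(X)$ items of any set $X$.

**Theorem 2 (dependent weights).** *For OMM$(a)$, every $P\in\mathcal P$ and every $B\ne A^*$,*
$$p_B=O\big(x^{-2a\,d(S(B))}\big).$$

*Proof.* Let $d=d(S(B))$. Choose $X\subseteq S(B)$ with $|X|/k=d$, where $k=r(X)$. Put $h=a\log(x-1)$, and take $\varepsilon>0$ with $\theta_e(B)+2\varepsilon\le\mu_e$ for all $e\in X$.

The conclusion of Lemma 3 gives integers $(s_e)_{e\in X}$ such that
$$s_e\le T_e(n)\quad\text{and}\quad\hat w_{e,s_e}+\sqrt{h/s_e}\le\mu_e-\varepsilon\qquad\text{for all }e\in X. \tag{4}$$
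The weights lie in $[0,1]$, so (4) forces $s_e\ge h$.

We bound the probability of (4) for one fixed vector with all $s_e\ge h$. Define
$$\lambda_e=\frac4k\sqrt{\frac h{s_e}}\le4,\qquad Y_t=\{e\in X\cap A^t:\ T_e(t-1)<s_e\},$$
$$Z=\exp\sum_{t=1}^n\sum_{e\in Y_t}\Big[\lambda_e\big(\mu_e-w_t(e)\big)-\frac{k\lambda_e^2}8\Big].$$
The set $Y_t$ is determined before $w_t$ is drawn. It is an independent subset of $X$, so $|Y_t|\le k$. The variable $\sum_{e\in Y_t}\lambda_ew_t(e)$ lies in an interval of squared length
$$\Big(\sum_{e\in Y_t}\lambda_e\Big)^2\le k\sum_{e\in Y_t}\lambda_e^2 .$$
Hoeffding's lemma, applied conditionally in each episode, gives $\mathbb EZ\le1$.

On the event (4), item $e$ belongs to exactly $s_e-1$ of the sets $Y_t$. Over these episodes, $\mu_e-w_t(e)$ sums to at least $\sqrt{hs_e}+\varepsilon s_e-1$, where the last term accounts for $w_0$. Hence
$$\log Z\ge\sum_{e\in X}\Big[\frac{4h}k+\frac{4\varepsilon}k\sqrt{hs_e}-4-\frac{2h}k\Big].$$
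By Markov's inequality, (4) has probability at most
$$e^{-2hd}\prod_{e\in X}\exp\Big(4-\frac{4\varepsilon}k\sqrt{hs_e}\Big).$$
The sum of this bound over all vectors $(s_e)$ is $O(e^{-2hd})=O(x^{-2ad})$. ∎

Audits recover the bound of Theorem 1 without independence.

**Theorem 3 (audits).** *For Audited OMM$(a,b)$, every $P\in\mathcal P$ and every $B\ne A^*$,*
$$p_B\le x^{-aJ(B)+o(1)}.$$

*Proof.* Write $S=S(B)$ and $y=x^{1/4}$. Take $\varepsilon>0$ with $\theta_e(B)+2\varepsilon<\mu_e$ for all $e\in S$. Outside an event of probability $e^{-\Omega(y)}$, every ordinary or audit average of at least $y$ observations is within $\varepsilon/2$ of its mean. Assume this, let $n$ be large, and suppose that $N_B(n)\ge x$.

*The passive items have few observations.* At most $x/4+L$ plays of $B$ audit an item of $B$ whose audit list is shorter than $x/(4L)$, because each such play extends that list. So some play of $B$, with number between $x/2$ and $x$, is not of this kind. Let $\tau\ge x/2$ be its episode.

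Every list used for an item $f\in B$ in episode $\tau$ has length at least $x/(4L)$. Since $x/\log n\to\infty$, this gives $\tilde U_\tau(f)\le\mu_f+\varepsilon$. By Lemma 1(a), each $e\in S$ satisfies
$$\hat w_{e,T_e(\tau-1)}\le\tilde U_\tau(e)\le\theta_e(B)+\varepsilon<\mu_e-\varepsilon .$$
Therefore $T_e(\tau-1)<y$ for all $e\in S$.

*Each passive item is rejected in an audit.* Fix $e\in S$. It has $\Omega(\sqrt x)$ audits in $[x/4,x/2]$. At most $Ly$ episodes choose an item with fewer than $y$ observations. Hence in one of these audits, say $t$, all chosen items have at least $y$ observations.

Since $t\le\tau$, we get $A^t\subseteq E-S$, and in particular $e\notin A^t$. Each $f\in A^t$ satisfies
$$\tilde U_t(f)=U_t(f)\le\mu_f+\varepsilon/2+\sqrt{b\log x/y}\le\mu_f+\varepsilon .$$
Lemma 1(a), and Lemma 1(c) with $Y=C(e,A^t)-e$, now give $V_t(e)\le\theta_e(B)+\varepsilon$.

Thus the event $D_e(\theta_e(B)+\varepsilon,\ a\log(x/4-1))$ occurs for the audit sequence of every $e\in S$. These sequences are independent, and we finish as in Theorem 1. ∎

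The next two lemmas show that audits keep the exploration budget and the form of the regret bounds in [12]. Both are proved in the Appendix.

**Lemma 4.** *OMM$(a)$ and Audited OMM$(a,b)$ are $a$-efficient.*

**Lemma 5.** *If $b>1$, then for every $P$ and $n\ge2$, Audited OMM$(a,b)$ satisfies*
$$\mathbb E\mathcal R_n\le\min\Big\{\sum_{e\notin A^*}\frac{16a\log n}{\Delta_e},\ \ 8\sqrt{aKLn\log n}\Big\}+c_bKL,$$
*where $c_b$ depends only on $b$.*

### 4.4 Lower Bounds

The first lower bound applies to all efficient algorithms. Its proof carries the change of measure of Fan and Glynn [6] over to matroids.

**Theorem 4.** *For every $a$-efficient algorithm, every $P\in\mathcal P_\otimes$ and every $B\ne A^*$ with $J(B)<\infty$,*
$$p_B\ge x^{-aJ(B)-o(1)}.$$
*For every $\varepsilon>0$, some $P\in\mathcal P_\otimes$ with Bernoulli marginals has $J(B)\le(2+\varepsilon)|S(B)|$ for all $B$.*

*Proof.* For each $e\in S(B)$, replace $P_e$ by some $Q_e$ with $\bar Q_e<\theta_e(B)$ and $\mathrm{KL}(Q_e\|P_e)<\infty$. Let $\mathbb Q$ be the law of the resulting run. By Lemma 1(a), $B$ is now the unique optimal basis, and $e\in S(B)$ has gap $\theta_e(B)-\bar Q_e$.

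Choose $\rho<1$ with $x\le\rho n$ for large $n$. Let $n'=\lceil x/\rho\rceil\le n$ and $F=\{N_B(n')\ge x\}$. By efficiency, the expected number of episodes $t\le n'$ with $A^t\ne B$ is $O(\log n')$ under $\mathbb Q$. Markov's inequality gives $\mathbb Q(F)\to1$.

The chain rule and data processing for relative entropy [8] give
$$\mathbb Q(F)\log\frac1{\mathbb P(F)}-\log2\le\sum_{e\in S(B)}\mathbb E_{\mathbb Q}[T_e(n')]\ \mathrm{KL}(Q_e\|P_e).$$
Since $p_B\ge\mathbb P(F)$, efficiency yields
$$\limsup\frac{-\log p_B}{\log x}\le a\sum_{e\in S(B)}\frac{\mathrm{KL}(Q_e\|P_e)}{(\theta_e(B)-\bar Q_e)^2}.$$
Taking the infimum over the $Q_e$ proves the first claim.

For the second claim, take distinct Bernoulli means in $[\frac12,\frac12+\eta]$, and let $Q_e$ be Bernoulli with mean $\frac12-\kappa$. Every term of $J(B)$ is then at most $\mathrm{kl}(\frac12-\kappa,\frac12+\eta)/\kappa^2$. This tends to 2 as $\eta\to0$ and then $\kappa\to0$. ∎

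To match Theorem 2, a single change of measure is not enough. The unlucky episodes must be shared among the passive items as evenly as the matroid permits, and it is OMM that decides which items are observed together. The same episodes also lower the estimates of the items in $B$, which must then recover while the passive items do not. We arrange this in three phases.

**Theorem 5.** *For every $\varepsilon>0$, there is a distribution $P\in\mathcal P$ on $\{0,1\}^L$ on which OMM$(a)$ satisfies*
$$p_B\ge x^{-(2a+\varepsilon)\,d(S(B))}$$
*for all $B\ne A^*$ and all large $n$.*

*Proof.* Fix $B\neq A^*$, and write $S=S(B)$ and $d=d(S)$. As in Theorem 4, we can pass to the horizon $\lceil x/\rho\rceil$. It therefore suffices to bound $\mathbb P(N_B(n)\ge\rho n)$ from below for fixed $\rho<1$.

*The distributions.* Choose constants
$$0<\kappa<\tfrac1{10},\qquad g=\kappa(1-\kappa),\qquad z=\tfrac12-g,\qquad0<\eta<\tfrac g4,\qquad\sigma=\tfrac\eta{4L}.$$
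Note that $z-3\eta>1/4$.

Let $\Pi(p,q)$ be the following mixture. With probability $1-\kappa$, all weights equal one common Bernoulli$(p)$ variable. With probability $\kappa$, they are independent Bernoulli$(q_e)$ variables. Set
$$P=\Pi(\tfrac12,q),\qquad q_e=\tfrac12+\frac{\eta(L-e)}{\kappa L},$$
$$Q=\Pi(\tfrac12-\kappa,q'),\qquad q'_e=\tfrac12-\frac\eta\kappa\mathbf 1\{e\notin S\}.$$
The distribution $P$ does not depend on $B$. Its means are $\mu_e=\frac12+4\sigma(L-e)$, and it gives each point of $\{0,1\}^L$ probability at least $\kappa4^{-L}$. The means under $Q$ are $\nu_e=z$ on $S$ and $\nu_e=z-\eta$ elsewhere.

*The three phases.* Let $m=\lceil ad\log n/(g-3\eta)^2\rceil$. Define a law $\mathbb Q$ for $w_0,\dots,w_n$ as follows.

1. For $0\le t\le m$, draw $w_t$ from $Q$.
2. For $m<t\le m^2$, draw $w_t$ from $P$ if $A^t=B$. Otherwise set $w_t$ to the indicator vector of $B$, and call the episode *forced*.
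3. For $t>m^2$, draw $w_t$ from $P$.

An observation is *natural* if its vector was drawn from $P$. For a constant $H$, let $G$ be the event that:

- **(G1)** $|\hat w_{e,s}-\nu_e|\le H\sqrt{\log\log(3s)/s}$ for all $e$ and all $s\le T_e(m)$.
- **(G2)** For all $e$ and $j$, the sum of the first $j$ natural observations of $e$ is within $\sigma j+H$ of $j\mu_e$.
- **(G3)** $\sum_{t=0}^m\log\big(Q(w_t)/P(w_t)\big)\le m\big(\mathrm{KL}(Q\|P)+\eta\big)$.

The observations in (G1) and (G2) are initial segments of i.i.d. sequences whose laws do not depend on $n$. By the law of the iterated logarithm and the law of large numbers, we can fix $H$ so that $\mathbb Q(G)\ge1/2$ for all large $n$.

Steps 1–3 concern a sequence in $G$ with positive $\mathbb Q$-probability. Their error terms are uniform over all such sequences.

*Step 1: every $e\in S$ has $T_e(m)\ge m/d-o(m)$.* For $\sqrt m\le t\le m$, we have $\ell_t=\Theta(\log m)$. So (G1) gives, for all $e\in E$,
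$$U_t(e)=\nu_e+(1+o(1))\sqrt{a\ell_t/T_e(t-1)} . \tag{5}$$
Call $t\le m$ *regular* if $t\ge\sqrt m$ and all $f\in A^t-S$ have $U_t(f)<z$. By (5), an item $f\notin S$ with $U_t(f)\ge z$ has only $O(\log m)$ observations. Thus only $O(\sqrt m)$ episodes are irregular.

In a regular episode, all items of $S$ have index above $z$. The greedy method therefore scans all of $S$ before it accepts any other item. For $e\in S$, put
$$v_e=\Big(\frac{t-1}d-T_e(t-1)\Big)_+,\qquad\tilde v_e=\Big(\frac{t-1}d-\frac{a\ell_t}{(U_t(e)-z)^2}\Big)_+ .$$
By (5), $|v_e-\tilde v_e|=o(m)$. Also, $\tilde v_e$ is a nondecreasing function of $U_t(e)$. So each set $X_y=\{e\in S:\tilde v_e>y\}$ is an initial segment of the scan of $S$, and
$$|A^t\cap X_y|=r(X_y)\ge|X_y|/d .$$
Let $c_e=1/d-\mathbf 1\{e\in A^t\}\in[-1,1]$. Integrating over $y\ge0$ gives $\sum_{e\in S}\tilde v_ec_e\le0$.

Now consider the potential $\Phi_t=\sum_{e\in S}(t/d-T_e(t))_+^2$. The inequality $(u+c)_+^2\le(u_++c)^2$ gives, in every episode,
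$$\Phi_t-\Phi_{t-1}\le2\sum_{e\in S}v_ec_e+L .$$
The right side is at most $o(m)$ in regular episodes and $O(m)$ in irregular ones. Since $\Phi_0=0$, we obtain $\Phi_m=o(m^2)$, which proves the step.

*Step 2: at most $13L\eta m$ episodes are forced.* Let $t$ be in the second phase, let $f\in B$, and let $s=T_f(t-1)$. The forced observations of $f$ equal 1. Together with (G1) and (G2), this gives $s\hat w_{f,s}\ge(z-2\eta)s-H'$ for a constant $H'$. For large $n$ we have $\sqrt{as\ell_t}\ge H'$, and so $U_t(f)\ge z-2\eta$.

By Lemma 1(a), an item $e\notin B$ is then chosen only if $U_t(e)\ge z-2\eta$. Each such choice returns 0. Suppose that $e$ has been chosen $j$ times in this phase and is chosen again. With $s=T_e(m)+j$, we have
$$(z-2\eta)s\le zT_e(m)+o(m)+\sqrt{as\ell_t}\le zT_e(m)+\eta s+o(m).$$
The last inequality uses $\sqrt{as\ell_t}\le\eta s+a\ell_t/(4\eta)$ and $\ell_t\le2\log m$.

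Hence $(z-3\eta)j\le3\eta T_e(m)+o(m)$, and so $j\le12\eta m+o(m)$. Every forced episode chooses an item outside $B$, which proves the step.

*Step 3: $N_B(n)\ge\rho n$.* By Step 2, each $f\in B$ enters the third phase with at least $m^2-O(m)$ natural observations and $O(m)$ others. By (G2), $U_t(f)\ge\mu_f-2\sigma$ throughout that phase.

An item $e\in S$ received only zeros in the second phase. By Step 1 and (G1), until it is next chosen,
$$U_t(e)\le z+o(1)+\sqrt{a\log n/T_e(m)}\le\tfrac12-3\eta+o(1)<\tfrac12-2\sigma .$$
By Lemma 1(a), it is never chosen in the third phase.

An active item $e\notin B$ has $\theta_e(B)\ge\mu_e+4\sigma$, so it is chosen only if $U_t(e)\ge\mu_e+2\sigma$. It has $O(m)$ observations that are not natural. With $s=T_e(t-1)$, (G2) gives
$$U_t(e)\le\mu_e+\sigma+O(m)/s+\sqrt{a\log n/s}.$$
So it is chosen only while $s=O(\log n)$. Altogether, $N_B(n)\ge n-O(\log^2n)\ge\rho n$.

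*Step 4: the cost of the three phases.* By (G3) and Step 2, each sequence $\omega$ considered above satisfies
$$\mathbb P(\omega)\ge\mathbb Q(\omega)\ e^{-m(\mathrm{KL}(Q\|P)+\eta)}\ (\kappa4^{-L})^{13L\eta m}.$$
Summing over these sequences and using Step 3 gives
$$\limsup\frac{-\log\mathbb P(N_B(n)\ge\rho n)}{\log n}\le ad\ \frac{\mathrm{KL}(Q\|P)+\eta+13L\eta\log(4^L/\kappa)}{(g-3\eta)^2}.$$

As $\eta\to0$, the distributions $Q$ and $P$ tend to mixtures of full support that differ only in the common Bernoulli variable. By data processing, the limit of the right side is at most $ad\cdot\mathrm{kl}(\frac12-\kappa,\frac12)/g^2$. This tends to $2ad$ as $\kappa\to0$.

There are finitely many bases, so one choice of $\kappa$ and $\eta$ makes the bound smaller than $(2a+\varepsilon)d(S(B))$ for all of them. ∎

### 4.5 Summary of Theoretical Results

On every $P\in\mathcal P_\otimes$, both algorithms satisfy
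$$p_B=x^{-aJ(B)+o(1)},$$
and no $a$-efficient algorithm has a larger exponent for any basis. This follows from Theorems 1, 3 and 4 and Lemma 4.

The *worst-case exponent* of $B$ over a class of distributions is the largest $c$ such that $p_B\le x^{-c+o(1)}$ for each distribution in the class. Theorems 1–5 and (3) determine it.

| Algorithm | Independent weights | Arbitrary weights |
|---|---|---|
| OMM$(a)$ | $2a\lvert S(B)\rvert$ | $2a\,d(S(B))$ |
| Audited OMM$(a,b)$ | $2a\lvert S(B)\rvert$ | $2a\lvert S(B)\rvert$ |
| Any $a$-efficient algorithm | at most $2a\lvert S(B)\rvert$ | at most $2a\lvert S(B)\rvert$ |

Equation (1) now counts the traps of each exponent.

**Corollary 1.** *For OMM$(a)$ with independent weights and any $j\ge1$, the number of bases with worst-case exponent $2aj$ is the coefficient of $y^{L-K-j}$ in $\mathrm{Tut}_M(1,y)$. In particular, it does not depend on the order of the means. The same holds for Audited OMM with arbitrary weights.*

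The trap probabilities also determine the tail of the regret. Call $X\subseteq E$ *$u$-critical* if $E-X$ contains a basis, and every basis $B\subseteq E-X$ has $\Delta(B)>u$.

**Corollary 2.** *Let $P\in\mathcal P$, and let $0<u<\max_B\Delta(B)$ differ from every $\Delta(B)$. For Audited OMM, and for OMM$(a)$ when $P$ is a product,*
$$\lim_{n\to\infty}\frac{-\log\mathbb P(\mathcal R_n>un)}{\log n}=a\min_{B:\,\Delta(B)>u}J(B)\ \ge\ 2a\min_{X\ u\text{-critical}}|X| ,$$
*except that for Audited OMM on a non-product $P$ we claim only that the limit inferior is at least the middle term. For OMM$(a)$ on any $P\in\mathcal P$, the limit inferior is at least $2a\min_Xd(X)$, where $X$ ranges over the $u$-critical sets.*

*Proof.* Let $u'$ be the largest value of $\Delta(B)$ below $u$. Then
$$\mathcal R_n\le u'n+K\sum_{B:\,\Delta(B)>u}N_B(n).$$
So $\mathcal R_n>un$ implies $N_B(n)\ge cn$ for some $B$ with $\Delta(B)>u$, where $c\in(0,1)$ is a constant. Conversely, $N_B(n)\ge\rho n$ implies $\mathcal R_n>un$ when $u/\Delta(B)<\rho<1$.

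Apply Theorems 1–4 with $x=\lceil cn\rceil$ and $x=\lceil\rho n\rceil$. Finally, by Lemma 1(b), $S(B)$ is $u$-critical whenever $\Delta(B)>u$. ∎

## 5 Examples

We list worst-case exponents for the original algorithm, OMM$(2)$.

**Graphic matroid.** For the complete graph on four vertices, $\mathrm{Tut}_M(1,y)=y^3+3y^2+6y+6$. With independent weights, the 15 suboptimal spanning trees therefore split into three of exponent 4, six of exponent 8 and six of exponent 12. With dependent weights, a tree has exponent 6 if its passive edges form a triangle, and exponent 4 otherwise.

**Partition matroid.** Suppose that $B$ takes the $i_k$-th best item of block $k$. Its exponent is $4\sum_k(i_k-1)$ with independent weights and $4\max_k(i_k-1)$ with dependent weights.

**Uniform matroid.** Suppose that the worst item of $B$ is the $i$-th best overall, with $i>K$. The exponent is $4(i-K)$ with independent weights and $4\max\{1,(i-K)/K\}$ with dependent weights.

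## 6 Related Work

Work on matroid bandits after [12] has sharpened the expected regret and reduced the computation. Talebi and Proutière [18] found the asymptotically optimal constant for Bernoulli weights. Later papers treat Thompson sampling [22], sublinear time per episode [21], and simultaneous stochastic and adversarial guarantees [3]. These results do not determine trap probabilities.

The closest work concerns the multi-armed bandit, which is the case of rank one. Audibert, Munos and Szepesvári [1] proved polynomial bounds on the regret tail of UCB algorithms, and Salomon and Audibert [17] studied the limits of such concentration. Fan and Glynn [6] bounded from below the probability that an asymptotically optimal algorithm overplays the $i$-th best arm. Their exponent is a sum over the $i-1$ better arms, and they showed that it is exact for KL-UCB. They also established a trade-off between exploration and the tail. Panda and Agrawal [15] extended the upper bounds to nonparametric classes.

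Theorems 1 and 4 follow the method of [6], with the passive set in the role of the better arms. Theorems 2, 3 and 5 address an effect that is absent in rank one, where $d(S)=|S|$ and each episode reveals a single weight. To our knowledge, neither external activity nor arboricity has previously been connected to regret tails.

Several of our tools have precedents. The loss of a factor $r(X)$ in Theorem 2 resembles concentration bounds for partly dependent variables [10] and read-$k$ families [9]. Step 1 of Theorem 5 is an approximate form of greedy tree packing [19], analyzed with a quadratic potential in the manner of Blackwell [2]. Kalvit and Zeevi [11] showed that UCB samples arms with equal means evenly. Audits combine sparse sampling times [16] with cyclic testing of arms [13]. For graphs, finding small critical sets is the most vital edges problem [7]. Background on matroids can be found in [14].

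## 7 Conclusions

The probability that OMM is trapped in a basis is governed by the externally passive items of that basis. In the worst case, the exponent is proportional to their number under independence and to their fractional arboricity under dependence. Sparse audits remove the difference at the same exploration budget.

Our tail results are asymptotic and assume distinct means. For OMM with dependent weights, we determined the worst-case exponent, and not the exponent of each individual distribution. The latter depends on which observation schedules the algorithm can be led to follow, and we leave it open.

## References

[1] J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.

[2] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

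[3] B. Chen, J. Honda. A polynomial-time best-of-both-worlds algorithm for matroid semi-bandit problems. arXiv:2611.30104, 2026.

[4] H. Crapo. The Tutte polynomial. *Aequationes Mathematicae*, 1969.

[5] J. Edmonds. Minimum partition of a matroid into independent subsets. *Journal of Research of the National Bureau of Standards*, 1965.

[6] L. Fan, P. W. Glynn. The fragility of optimized bandit algorithms. *Operations Research*, 2024. arXiv:2109.13595.

[7] G. Frederickson, R. Solis-Oba. Increasing the weight of minimum spanning trees. *Journal of Algorithms*, 1999.

[8] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

[9] D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 2015.

[10] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 2004.

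[11] A. Kalvit, A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*, 2021.

[12] B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, B. Eriksson. Matroid bandits: fast combinatorial optimization with learning. *UAI*, 2014. arXiv:1403.5045.

[13] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[14] J. Oxley. *Matroid Theory*, second edition. Oxford University Press, 2011.

[15] S. Panda, S. Agrawal. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876, 2026.

[16] H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the AMS*, 1952.

[17] A. Salomon, J.-Y. Audibert. Deviations of stochastic bandit regret. *ALT*, 2011.

[18] M. S. Talebi, A. Proutière. An optimal algorithm for stochastic matroid bandit optimization. *AAMAS*, 2016.

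[19] M. Thorup. Fully-dynamic min-cut. *Combinatorica*, 2007.

[20] W. T. Tutte. A contribution to the theory of chromatic polynomials. *Canadian Journal of Mathematics*, 1954.

[21] R.-C. Tzeng, N. Ohsaka, K. Ariu. Matroid semi-bandits in sublinear time. *ICML*, 2024.

[22] S. Wang, W. Chen. Thompson sampling for combinatorial semi-bandits. *ICML*, 2018.

## A Technical Lemmas

**Proof of Lemma 2.** Let $\pi_s=\mathbb P(\hat w_{e,s}\le\theta-\sqrt{h/s})$. Hoeffding's inequality gives
$$\pi_s\le\exp\big(-2s\delta^2-4\delta\sqrt{hs}-2h\big).$$
Summing over $s\ge1$ proves (a).

For $h>0$, Chernoff's bound in its relative entropy form gives
$$\pi_s\le\exp\Big(-s\inf\big\{\mathrm{KL}(Q\|P_e):\bar Q\le\theta-\sqrt{h/s}\big\}\Big)\le e^{-hJ_e(\theta)}.$$
For $\beta\in(0,1)$, the two bounds combine to give $\pi_s\le e^{-(1-\beta)hJ_e(\theta)}e^{-2\beta s\delta^2}$. Summing over $s$, and letting $h\to\infty$ and then $\beta\to0$, proves (b).

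For (c), let $\varepsilon\le\delta/2$. By Pinsker's inequality, every $Q$ with $\bar Q<\theta+\varepsilon$ has $\mathrm{KL}(Q\|P_e)\ge\delta^2/2$. Since $\theta+\varepsilon-\bar Q\le(\theta-\bar Q)_++\varepsilon$, we obtain
$$J_e(\theta)^{-1/2}\le J_e(\theta+\varepsilon)^{-1/2}\le J_e(\theta)^{-1/2}+\sqrt2\,\varepsilon/\delta .\qquad∎$$

**Proof of Lemma 4.** Fix $e\notin A^*$ and $0<\varepsilon<\Delta_e/2$.

*OMM.* Call episode $t$ *bad* if $U_t(f)\le\mu_f-\varepsilon$ for some $f\in A^*$. For every $c>0$, the series $\sum_tt^{-1}e^{-c\sqrt{\log t}}$ converges. So by Lemma 2(a) and $a\ge1/2$, the total number of bad episodes has finite expectation.

If $t$ is not bad and $e\in A^t$, then Lemma 1(a) gives $U_t(e)\ge\theta_e(A^*)-\varepsilon$. With $s=T_e(t-1)$, it follows that
$$\hat w_{e,s}\ge\mu_e+\varepsilon\qquad\text{or}\qquad s\le a\ell_t/(\Delta_e-2\varepsilon)^2 .$$
Each value of $s$ occurs in at most one episode that chooses $e$. By Hoeffding's inequality, the number of values satisfying the first alternative has finite expectation. Hence
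$$\mathbb ET_e(n)\le a\log n/(\Delta_e-2\varepsilon)^2+O(1),$$
and we let $\varepsilon\downarrow0$.

*Audited OMM.* Take $\varepsilon$ so small that $b/(\Delta_e-2\varepsilon)^2<a/(\Delta_e+2\varepsilon)^2$. Since $\tilde U_t\ge U_t$ and $b\ge1/2$, the preceding argument applies to whichever list determines $\tilde U_t(e)$. Apart from a set of episodes of finite expected size, each episode $t$ that chooses $e$ is of one of two types:

1. $T_e(t-1)\le b\ell_t/(\Delta_e-2\varepsilon)^2$.
2. $t$ is an audit of $e$, and its audit list has length at most $a\ell_t/(\Delta_e-2\varepsilon)^2$.

Up to episode $n$, there are at most $b\log n/(\Delta_e-2\varepsilon)^2$ choices of the first type, and at most $1+a\log n/(\Delta_e-2\varepsilon)^2$ of the second. We show that the first type occurs finitely often almost surely. By bounded convergence, its expected count is then $o(\log n)$, and letting $\varepsilon\downarrow0$ completes the proof.

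The counts above apply to every item outside $A^*$. So almost surely, only $O(\log t)$ of the first $t$ episodes differ from $A^*$. It follows that $U_t(f)\to\mu_f$ for all $f\in A^*$. It also follows that, for every large $t$, some audit $u\in[t/2,t)$ of $e$ has $A^u=A^*$.

By Lemma 1(a), $V_u(e)\le\theta_e(A^*)+\varepsilon$ for large $t$. This forces the length $s$ of the audit list at episode $u$ to tend to infinity, so its average is eventually at least $\mu_e-\varepsilon$. Thus
$$T_e(t-1)\ge s\ge a\ell_u/(\Delta_e+2\varepsilon)^2 .$$
Since $\ell_u/\ell_t\to1$, our choice of $\varepsilon$ excludes the first type for all large $t$. ∎

**Proof of Lemma 5.** Let $A^*$ be any optimal basis, and read $1/\Delta_e$ as $\infty$ when $\Delta_e=0$.

Call an episode *clean* if every list used in it is nonempty and has an average within its confidence radius of the mean. An empty list is used in at most $L$ episodes, because an item with infinite index is always chosen. In episode $t$, some average violates its radius with probability at most $4Lt\,e^{-2b\ell_t}$, and this is summable for $b>1$. So the episodes that are not clean contribute at most $c_bKL$ to the expected regret.

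In a clean episode, $\tilde U_t(e)\ge\mu_e$ for all $e$. Since $A^t$ has maximum weight for $\tilde U_t$,
$$\Delta(A^t)\le\sum_{e\in A^t-A^*}\big(\tilde U_t(e)-\mu_e\big).$$
The term of $e$ is at most $2\sqrt{a\log n/s}$, where $s$ is the length of the list that determines $\tilde U_t(e)$. By Lemma 1(a), the same term is at least $\Delta_e$. Therefore
$$s\le s_e:=\min\{T_e(n)-1,\ 4a\log n/\Delta_e^2\}.$$

That list grows in the episode, and $e$ has two lists. So each value of $s$ occurs at most twice, and the total contribution of $e$ is at most
$$4\sum_{1\le s\le s_e}\sqrt{a\log n/s}\le8\sqrt{as_e\log n}.$$
The bound $s_e\le4a\log n/\Delta_e^2$ gives the gap-dependent term. The gap-free term follows from $\sum_es_e\le Kn$ and the Cauchy–Schwarz inequality. ∎
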